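\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[left=2.8cm,right=2.8cm,top=2.4cm,bottom=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{question}{Question}

\newcommand{\dfs}{\dim_{FS}}
\newcommand{\dpd}{\dim_{PD}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\toinf}{\rightarrow \infty}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}

\begin{center}
{\Large Pushdown Dimension With and Without Markers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Doty and Nichols separated pushdown dimension from finite-state dimension by a factor of two, using palindromes with markers at their centers, and asked whether the markers are essential. This paper shows that they are unnecessary for palindromes and essential for a slight variant. A concatenation of palindromes has pushdown dimension exactly half its finite-state dimension, provided that their average length tends to infinity and each is negligibly short compared with the prefix before it. The same conclusion holds for the sequence of Doty and Nichols, with or without its markers. Now take independent uniformly random strings of lengths $1,2,3,\ldots$, and follow each by the reverse of its string of successive differences, or of its image under any fixed bipermutive rule of width at least two. We prove that, with probability one, the pushdown dimension of this sequence equals its finite-state dimension, and yet is halved when a new marker character is inserted at each center.
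\end{abstract}

\section{Introduction}

Lutz \cite{lutz} characterized Hausdorff dimension by the rate at which a gambler can win money betting on infinite sequences. Limiting the gambler's memory gives a dimension to each individual sequence. Finite automata give the finite-state dimension $\dfs$ \cite{fsd}, and deterministic pushdown automata give the pushdown dimension $\dpd \leq \dfs$ \cite{nichols,dn}.

For each rational $0<d<1$, Doty and Nichols \cite{dn} built a sequence $C'$ with $\dfs(C')=d$ and $\dpd(C') \leq d/2$. Each of its blocks consists of a string, a marker, and the reverse of the string. Their gambler pushes the string, and the marker tells it when to start popping. They left open whether the markers are essential, and suggested that the unmarked sequence $C$ might have the same pushdown dimension. They also asked whether a normal sequence can have pushdown dimension below 1, and whether the factor $\frac12$ can be lowered.

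Marked palindromes were later used to compare pushdown machines with Lempel-Ziv compression \cite{amm,mmp}. Cifuentes, Figueira, Bendersky, and Moroni \cite{cfbm} used encoded palindromes to halve the error rate of finite-state prediction. Becher, Carton, and Heiber \cite{bch} compressed a normal sequence with a nondeterministic pushdown transducer. The closest work to ours is by Carton and Perifel \cite{cp}, who compressed a normal concatenation of unmarked palindromes deterministically. Their proof requires at least seven characters, and their bound on the compression ratio tends to $\frac56$ as the alphabet grows. Their experiments indicate that the true ratio of their transducer tends to $\frac34$.

We first show that removing the markers from palindromes costs nothing. Let $S$ be a concatenation of palindromes, of which the $k$'th ends at position $n_k$, and suppose that $n_k/k \toinf$. If $n_{k+1}/n_k \to 1$, or if every string has a limiting frequency in $S$, then $\dpd(S)=\frac12\dfs(S)$. The sequence of Carton and Perifel therefore has pushdown dimension exactly $\frac12$ over every alphabet, including the binary one. We also obtain $\dpd(C)=\dpd(C')=d/2$. The lower bounds here come from the inequality $\dpd \geq \frac12\dfs$, which we prove for all sequences.

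Our main result shows that this improvement depends on the exact form of the reflection. For a binary string $w$, let $\psi(w)$ be the string of differences $w[i] \oplus w[i+1]$, written in reverse. This is the reversed Gray code of $w$, less the leading bit. Choose $w_k \in \{0,1\}^k$ independently and uniformly, and let
$$
W = w_1 \psi(w_1)\, w_2 \psi(w_2)\, w_3 \psi(w_3) \ldots
$$
If a marker is placed after each $w_k$, a pushdown gambler predicts $\psi(w_k)$ as easily as it predicts the reverse of $w_k$. We prove that without the markers, $\dpd(W)=1$ with probability one. No pushdown gambler gains at any exponential rate, even though half of the bits are determined by earlier bits in last-in, first-out order. The result holds over every alphabet, for every bipermutive rule of width at least two, and with no restriction on $\lambda$-transitions.

It is classical that a deterministic pushdown automaton needs a center marker to recognize palindromes \cite{gg}. Our first result shows that the quantitative analogue of this fact is false, so the lower bound for $W$ cannot rest only on the difficulty of locating the center. A gambler may react to false centers, as long as it undoes the reaction when it reads their mirror images. We show that this obligation extends to the mirror images of the mirror images, and so on. For ordinary reversal the process closes up after two steps. For $\psi$ it turns the neighborhood of a center into uniform noise, and this gives a contradiction.

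Several ingredients come from earlier work. Cancelling adjacent mirror images on the stack is the idea of Carton and Perifel, who do it with single characters; we do it with long overlapping windows. Cutting a random pushdown computation at its successive minima follows Esparza, Ku\v{c}era, and Mayr \cite{ekm}, and the accompanying renewal estimates are of a kind familiar from the theory of codes \cite{bpr}. Permutive rules go back to Hedlund \cite{hedlund}. The count of interacting blocks in the proof of Theorem \ref{thm-half} is the usual one for computation graphs of stacks, as in \cite{ppst}.

Section \ref{prelim} fixes notation and section \ref{dimension} recalls the two dimensions. Section \ref{pal} treats palindromes, section \ref{twist} proves the lower bound for $W$, and section \ref{conclusion} lists open questions. Proofs are in the appendix.

\section{Preliminaries}
\label{prelim}

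Logarithms are to base 2. Throughout, $\Sigma$ is an alphabet of $a \geq 2$ characters. The empty string is $\lambda$, and the reverse of $w$ is $\overline{w}$. We write $S[i]$ for the $i$'th character of $S$, $S[i..j]$ for a substring, and $S_n$ for $S[1..n]$. We also write $S(s,t]$ for $S[s+1..t]$, which is the input read between times $s$ and $t$. The same notation applies to sequences indexed by $\mathbb{Z}$.

Let $H_m(w)$ be the Shannon entropy of the frequencies of the overlapping length-$m$ substrings of $w$, divided by $m \log a$. For $S \in \Sigma^\infty$, let
$$
H(S)=\lim_{m \toinf}\liminf_{n \toinf} H_m(S_n), \qquad
\widehat{H}(S)=\lim_{m \toinf}\limsup_{n \toinf} H_m(S_n).
$$
These agree when every string has a limiting frequency in $S$. The sequence $S$ is \emph{normal} if each string $w$ has limiting frequency $a^{-|w|}$.

Let $\mu$ be the uniform measure on right-infinite sequences, and also on left-infinite sequences. For a string $w$, let $\mu(w)=a^{-|w|}$, and let $\mu(V \mid w)$ be the measure of $V \subseteq \Sigma^\infty$ conditioned on the prefix $w$. L\'evy's zero-one law says that $\mu(V \mid y_n) \to 1$ for almost every $y$ in a measurable set $V$. A random one-sided sequence is \emph{$A$-bounded} if its distribution is at most $A\mu$, and \emph{bounded} if this holds for some constant $A$. A property of $\mu$-almost every sequence holds almost surely for a bounded one.

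\section{Dimension}
\label{dimension}

\subsection{Gamblers and loss}

We use the pushdown gamblers of \cite{dn}. Such a gambler is a deterministic pushdown automaton with a finite set $Q$ of states, a finite stack alphabet $\Gamma$, and a bottom symbol that is never removed. It may make $\lambda$-transitions, which read no input. Before reading a character, it divides its capital among the characters according to a rational probability distribution that depends on its state and top stack symbol. A finite-state gambler has no stack.

\begin{definition}
(loss and dimension)

Suppose that the gambler $P$, while reading $w$, bets the fraction $\beta_i$ on the character $w[i]$. Its \emph{loss} is $\loss_P(w)=\sum_i \log(1/\beta_i)$, taken to be infinite if $P$ gets stuck. The \emph{pushdown dimension} of $S \in \Sigma^\infty$ is
$$
\dpd(S)=\inf_P \ \liminf_{n \toinf} \frac{\loss_P(S_n)}{n \log a},
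$$
where $P$ ranges over pushdown gamblers. Letting $P$ range over finite-state gamblers defines $\dfs(S)$.
\end{definition}

The $s$-gale of $P$ has the value $a^{s|w|}2^{-\loss_P(w)}$ at $w$, so this is equivalent to the definition by $s$-success. A superscript on $\dim$ indicates the alphabet when necessary. We quote the following from \cite[Lemmas 3.3, 4.1, 4.3, 4.5 and Theorem 4.4]{dn}. Part (a) rests on \cite{zl,fsd}.

\begin{lemma}
\label{lem-known}
\hfill
\begin{enumerate}
\item[(a)] $\dfs(S)=H(S)$.
\item[(b)] Enlarging the alphabet from $\Sigma$ to $\Sigma'$ multiplies $\dfs$ by $\log|\Sigma|/\log|\Sigma'|$. Inserting a character of $\Sigma'-\Sigma$ at positions whose gaps are nondecreasing and unbounded does not change $\dfs^{(\Sigma')}$.
\item[(c)] If $A \subseteq \{0,1\}^l$ and $S \in A^\infty$, then $\dfs^{(\{0,1\})}(S)=\frac{\log|A|}{l}\dfs^{(A)}(S)$.
\item[(d)] If two normal sequences are cut at the same positions into pieces of nondecreasing, unbounded lengths, then alternating their pieces gives a normal sequence.
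\end{enumerate}
\end{lemma}

We pass between bets and codes in the standard way. If $p$ assigns total weight at most 1 to a finite set, there is a prefix code that gives each $v$ with $p(v)>0$ at most $\log(1/p(v))+1$ bits. Conversely, suppose each member of a prefix-free set of binary strings describes one element of $\Sigma^L$. By Kraft's inequality, some rational distribution gives each $v$ probability at least $2^{-j}$, where $j$ is the length of its shortest description. A gambler that bets the conditional probabilities of this distribution loses at most $j$ on $v$.

\subsection{Runs of a pushdown gambler}

We write stacks with the top on the right.

\begin{lemma}
\label{lem-form}
Every pushdown gambler can be replaced, without increasing its loss on any string, by one of the following form. Each pair in $Q \times \Gamma$ has either a $\lambda$-transition that only pops the top symbol, or a transition on every character. A transition on a character replaces the top symbol by at most two symbols.
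\end{lemma}

In lower bounds we assume this form. A \emph{head} is a pair in $Q \times \Gamma$ that reads a character. A \emph{step} is a transition on a character together with the $\lambda$-transitions that follow it. Time is counted in steps, and $\hgt(t)$ is the height of the stack at time $t$. We use two facts repeatedly. First, $\hgt(t+1) \leq \hgt(t)+1$. Second, if $\hgt \geq \ell$ throughout an interval of time, then the cells below level $\ell$ are neither inspected nor changed during that interval.

The \emph{run from the head} $h=(q,\gamma)$ starts in state $q$ with the one-cell stack $\gamma$, and stops if the stack becomes empty. We say that $h$ \emph{survives} a finite or infinite input if the stack never becomes empty. We write $h \xrightarrow{v} h'$ if $h$ survives $v$ and the run ends with head $h'$. A string $z$ \emph{pops} $h$ if the stack becomes empty during the last step of the run on $z$.

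A \emph{cut} of a run is a time $t$ such that $\hgt(t') \geq \hgt(t)$ at all later times $t'$ of the run. It is an \emph{$h$-cut} if the head at time $t$ is $h$. The \emph{lows} of a run are its starting time and the times at which the height is smaller than at every earlier time.

\section{Palindromes without markers}
\label{pal}

\subsection{The factor one half}

To obtain exact values we need the following bound. Its reason is that a gambler pays for information when storing it and can retrieve it only once.

\begin{theorem}
\label{thm-half}
For every $S \in \Sigma^\infty$, $\dpd(S) \geq \frac12\dfs(S)$.
\end{theorem}

Let $\theta$ be a permutation of $\Sigma$ whose square is the identity, and apply it to strings character by character. Write $w^\dagger=\theta(\overline{w})$. A \emph{$\theta$-palindrome} is a string $w$, of even or odd length, with $w^\dagger=w$. Ordinary palindromes are the case in which $\theta$ is the identity.

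\begin{theorem}
\label{thm-pal}
Let $S=p_1p_2p_3\ldots$, where each $p_k$ is a nonempty $\theta$-palindrome. Let $n_k=|p_1 \ldots p_k|$, and suppose that $n_k/k \toinf$. Then
$$
\tfrac12 H(S) \leq \dpd(S) \leq \tfrac12 \widehat{H}(S).
$$
If in addition $n_{k+1}/n_k \to 1$, then $\dpd(S)=\frac12\dfs(S)$.
\end{theorem}

The gambler in the proof never decides which centers are real. It regards the windows of $S$ as elements of a free group, with $\dagger$ as inversion, and keeps their reduced product on the stack. Each $p_k$ cancels except near its ends, whatever smaller palindromes it contains.

\subsection{The Champernowne variations}

Let $\alpha_i$ be the concatenation, in lexicographic order, of all strings of length $i$ over a given alphabet. The sequence $\alpha_1\overline{\alpha_1}\alpha_2\overline{\alpha_2}\ldots$ is normal, as noted in \cite{cp}, so Theorem \ref{thm-pal} gives the following.

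\begin{corollary}
Over every alphabet of at least two characters, $\alpha_1\overline{\alpha_1}\alpha_2\overline{\alpha_2}\alpha_3\overline{\alpha_3}\ldots$ has pushdown dimension $\frac12$.
\end{corollary}

For rational $0<d<1$, Doty and Nichols take an alphabet $A \subseteq \{0,1\}^l-\{1^l\}$ of size $2^{dl}$. Their sequence $C$ is the concatenation of the blocks $\alpha_i^i\,\overline{\alpha_i^i}$, and $C'$ is the concatenation of the blocks $\alpha_i^i\,1^l\,\overline{\alpha_i^i}$. The next result holds whether the bar reverses the characters of $A$ or the individual bits.

\begin{corollary}
\label{cor-C}
$\dpd^{(\{0,1\})}(C)=\dpd^{(\{0,1\})}(C')=\frac12 d$.
\end{corollary}

\section{Twisted palindromes without markers}
\label{twist}

\subsection{Bipermutive mirrors}

A rule $\varphi:\Sigma^{D+1} \to \Sigma$ has \emph{width} $D+1$. It is \emph{bipermutive} if it is a permutation as a function of its first argument whenever the others are fixed, and likewise as a function of its last argument. The difference of two characters modulo $a$ is an example of width two. Until Corollary \ref{cor-binary}, fix a bipermutive $\varphi$ with $D \geq 1$.

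\begin{definition}
(mirror)

The \emph{mirror} of a string $w$ of length $n$ is
$$
\psi(w)=\varphi(w[n-D..n])\ \varphi(w[n-D-1..n-1]) \ldots \varphi(w[1..D+1]),
$$
which is empty if $n \leq D$. The mirror of a left-infinite sequence is the right-infinite sequence defined in the same way. For $x \in \Sigma^{\mathbb{Z}}$, let $(\Psi x)[i]=\varphi(x[1-i-D..1-i])$.
\end{definition}

These are related by
\begin{equation}
\label{eq-mirror}
\psi(x(s,t])=(\Psi x)(-t,-s-D].
\end{equation}
Let $X$ be a uniform left-infinite sequence. If $|v| \geq D$, then permutivity in the first argument shows that $\psi(Xv)$ is $\psi(v)$ followed by a uniform sequence. Hence $\psi(X)$ is uniform, and the mirror of an $A$-bounded sequence is $A$-bounded.

A random $x \in \Sigma^{\mathbb{Z}}$ has \emph{uniform tails} if, for some $m$, each of $x(-\infty,-m]$ and $x(m,\infty)$ is uniform. The two tails need not be independent. In this case $x(-\infty,t]$ and $x(t,\infty)$ are bounded for every $t$, and $\Psi x$ also has uniform tails.

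Let $x^{(0)}$ be the random sequence with $x^{(0)}(-\infty,0]=X$ and $x^{(0)}(0,\infty)=\psi(X)$. It represents the surroundings of a true center. Let $x^{(j)}=\Psi^j x^{(0)}$. Each $x^{(j)}$ has uniform tails. The next lemma says that repeated mirroring widens the center into a long uniform stretch.

\begin{lemma}
\label{lem-spread}
For every $k \geq 0$, each of $x^{(2k)}(-\infty,kD]$ and $x^{(2k)}(-kD,\infty)$ is uniform.
\end{lemma}

\subsection{Loops and arcs}

Fix a gambler in the form of Lemma \ref{lem-form} and a head $h=(q,\gamma)$. A \emph{loop} is a string $u$ with $h \xrightarrow{u} h$. We write the stack at the end of this run as $\pi(u)\gamma$, so that $|\pi(u)| \leq |u|$. A nonempty loop is \emph{prime} if its only $h$-cuts are $0$ and $|u|$. A \emph{stub} is a string that $h$ survives and whose only $h$-cut is $0$.

Splitting at the $h$-cuts shows that every string that $h$ survives is, in exactly one way, a product of prime loops followed by a stub. In particular the set $\Lambda$ of prime loops is uniquely decodable, and $\sum_{u \in \Lambda}\mu(u) \leq 1$ by McMillan's inequality.

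\begin{definition}
(recurrent head)

The head $h$ is \emph{recurrent} if $\sum_{u \in \Lambda}\mu(u)=1$ and $M=\sum_{u \in \Lambda}|u|\,\mu(u)$ is finite.
\end{definition}

Assume, until the end of section \ref{sec-unwind}, that $h$ is recurrent. Let $U=(u_1,u_2,\ldots)$ be independent prime loops with $\Pr[u_i=u]=\mu(u)$. Let $\cH$ be the set of heads $h'$ with $h \xrightarrow{v} h'$ for some $v$.

Given a loop $b$, call the run from a head $h'$ on a string $v$ \emph{$r$-protected} if $v=v_0\,b\,v_1\,b \ldots b\,v_r$, where $h' \xrightarrow{v_0} h$, the strings $v_1,\ldots,v_{r-1}$ are loops, and $h$ survives $v_r$. The stack then contains $r$ copies of $\pi(b)$, which we call \emph{barriers}.

\begin{lemma}
\label{lem-loops}
There are a nonempty loop $b$ and a constant $\delta>0$ such that the following hold.
\begin{enumerate}
\item[(a)] The sequences $u_1u_2\ldots$ and $\ldots u_2u_1$ are $M$-bounded.
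\item[(b)] The sum of $\mu(c)$ over all stubs $c$ is at most $M$.
\item[(c)] If an $r$-protected run is continued on uniform input, its stack becomes empty with probability at most $(1-\delta)^r$.
\item[(d)] Let $h' \in \cH$ and $r \geq 1$. For almost every $y$ that $h'$ survives, the run from $h'$ on $y_n$ is $r$-protected for all large $n$.
\end{enumerate}
\end{lemma}

Let $\cZ$ be the set of strings that pop some head in $\cH$. Such a string, however long, can be hidden in a prime loop that leaves a bounded trace on the stack.

\begin{lemma}
\label{lem-frame}
To each $z \in \cZ$ one can assign a triple of strings $(p,p',\sigma)$, called its \emph{frame}, so that $pzp' \in \Lambda$, $\pi(pzp')=\sigma$, and only finitely many frames are used. Consequently $\sum_{z \in \cZ}|z|\,\mu(z)<\infty$.
\end{lemma}

\begin{definition}
(arc, nested sequence)

An \emph{arc} of a sequence $x$ is a pair $(s,t)$ with $x(s,t] \in \cZ$. Its \emph{length} is $t-s$, and it \emph{crosses} $r$ if $s \leq r<t$. A sequence $x \in \Sigma^{\mathbb{Z}}$ is \emph{nested} if infinitely many of its arcs cross $0$.
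\end{definition}

Informally, $x$ is nested if the gambler can treat position $0$ as a center. By determinism, at most $|\cH|$ arcs have a given left end. In a run whose heads lie in $\cH$, any two consecutive lows form an arc of the input.

\begin{lemma}
\label{lem-arcs}
\hfill
\begin{enumerate}
\item[(a)] For each $\epsilon>0$ there is an $N_\epsilon$ such that, for almost every $y \in \Sigma^\infty$ and all large $n$, any collection of arcs of $y$ with distinct left ends in $[0,n)$ and with lengths exceeding $N_\epsilon$ has total length at most $\epsilon n$.
\item[(b)] Suppose that a head in $\cH$ survives $x(s,0]$. Continue this run on $x(0,\infty)$, and count its lows from time $0$. Then every positive low is the right end of an arc of $x$ that crosses $0$.
\item[(c)] $\Pr[x^{(2k)} \text{ is nested}] \to 0$ as $k \toinf$.
\end{enumerate}
\end{lemma}

\subsection{The mirror does not unwind the stack}
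\label{sec-unwind}

Fix a stub $c$, and let $Y=\psi(\ldots u_2u_1c)$. By Lemma \ref{lem-loops}(a), $Y$ is bounded.

\begin{definition}
(unwinding)

$U$ \emph{unwinds} if there is no $m$ such that $h$ survives $u_m \ldots u_1\,c\,Y$.
\end{definition}

Suppose that this has positive probability. Let $\sigma_c$ be the stack at the end of the run from $h$ on $c$. All the runs in the definition are parts of a single run on $Y$, started with the infinite stack $\ldots\pi(u_2)\pi(u_1)\sigma_c$, and $U$ unwinds exactly when every cell of this stack is eventually popped. Let $\chi_t$ be the state and stack of this run at time $t$. Let $f_N(\chi)$ be the probability that the run from $\chi$ on a fresh uniform input has a low more than $N$ steps after its start. The next lemma says that, at most times, the descent would soon stop if the input were replaced by unrelated data.

\begin{lemma}
\label{lem-tight}
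Suppose that $U$ unwinds with positive probability. For each $\epsilon>0$ there is an $N$ such that, for almost every $U$ that unwinds, the set $\{t : f_N(\chi_t)>\epsilon\}$ has upper density at most $\epsilon$.
\end{lemma}

The central step is that unwinding forces a symmetry on the gambler.

\begin{lemma}
\label{lem-symmetry}
Suppose that $U$ unwinds with positive probability. Let $x$ be any random sequence with uniform tails. Then, almost surely, if $x$ is nested, so is $\Psi x$.
\end{lemma}

The idea is as follows. A counterexample supplies many strings $z \in \cZ$ whose mirrors make the stack grow. Hiding one of them in a loop $u_i$ leaves the stack as it was, but stops the descent when the mirror of $u_i$ is read. Thus $u_i$ has a fixed positive influence on unwinding for infinitely many $i$. No event in a product space behaves in this way.

If $U$ unwinds with positive probability, then $x^{(0)}$ is nested with positive probability. Repeated use of Lemma \ref{lem-symmetry} then contradicts Lemma \ref{lem-arcs}(c).

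\begin{lemma}
\label{lem-never}
For every recurrent head and every stub, $U$ unwinds with probability $0$.
\end{lemma}

\subsection{Pushdown gambling on an unmarked sequence}

We return to finite strings and arbitrary heads.

\begin{lemma}
\label{lem-finite}
Let $h$ be any head and let $\epsilon>0$. Let $w$ be uniform in $\Sigma^n$, and let $m=\lceil\epsilon n\rceil$. The following event has probability tending to $0$ as $n \toinf$: the string $w$ has a suffix $v$, consisting of $m$ prime loops of $h$ followed by a stub of $h$, such that $h$ does not survive $v\,\psi(w)$.
\end{lemma}

It follows that, with high probability, a gambler reading $\psi(w)$ inspects only $o(n)$ of the cells that it wrote while reading $w$. This gives our main theorem.

\begin{theorem}
\label{thm-main}
Let $\psi$ be the mirror of a bipermutive rule of width at least two. Let $w_1,w_2,\ldots$ be independent, with $w_k$ uniform in $\Sigma^k$, and let
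$$
W=w_1\psi(w_1)\,w_2\psi(w_2)\,w_3\psi(w_3)\ldots
$$
Then $\dpd(W)=1$ with probability one.
\end{theorem}

Let $\Sigma'=\Sigma \cup \{\#\}$, where $\#$ is a new character, and let $W'=w_1\#\psi(w_1)\,w_2\#\psi(w_2)\ldots$ Over $\Sigma'$, the markers account for the largest separation that Theorem \ref{thm-half} permits.

\begin{corollary}
\label{cor-marked}
Under the hypotheses of Theorem \ref{thm-main}, let $d=\log a/\log(a+1)$. With probability one,
$$
\dfs^{(\Sigma')}(W)=\dfs^{(\Sigma')}(W')=\dpd^{(\Sigma')}(W)=d
\qquad\text{and}\qquad
\dpd^{(\Sigma')}(W')=\tfrac12 d.
$$
\end{corollary}

Over the binary alphabet our results cover every bipermutive rule, including those of width one.

\begin{corollary}
\label{cor-binary}
Let $\varphi$ be a bipermutive rule on $\{0,1\}$, and form $W$ as in Theorem \ref{thm-main}. With probability one, $\dpd(W)=\frac12$ if $\varphi$ has width one, and $\dpd(W)=1$ otherwise.
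\end{corollary}

\section{Conclusion}
\label{conclusion}

The separation of Doty and Nichols has the best possible factor, and it survives the removal of their markers. On random blocks, however, passing the reflected half through a bipermutive rule of width at least two keeps the whole separation when the markers are present and destroys it when they are absent.

Our proof of the last statement uses the randomness of the blocks, which ensures that every finite pattern of false centers occurs in them. It does not apply to the highly structured strings $\alpha_i$.

\begin{question}
For the difference rule, does $\alpha_1\psi(\alpha_1)\alpha_2\psi(\alpha_2)\ldots$ have pushdown dimension 1?
\end{question}

The contrast between our two cases comes from the behavior of the iterates of $\Psi$ near a center. Rules that are not bipermutive may behave in other ways.

\begin{question}
For which rules that preserve the uniform measure does $W$ have pushdown dimension 1 almost surely? Can such a rule give a value strictly between $\frac12$ and 1?
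\end{question}

\newpage

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-form}]
Consider the computations in which the given gambler $P$ starts with a one-cell stack, makes $\lambda$-transitions that do not empty it, and then reads one character. There are finitely many, so each ends with at most $B$ cells, for some $B \geq 1$.

The new stack symbols are the nonempty strings of at most $B$ old symbols. In state $q$ with $\sigma$ on top, follow the $\lambda$-transitions of $P$ from state $q$ and stack $\sigma$. If they empty $\sigma$, make one popping $\lambda$-transition to the state reached. If they lead to a pair that reads, bet as $P$ does there, read the character, and replace $\sigma$ by the resulting string. This string has length at most $2B$, so it can be cut into at most two new symbols. The bottom symbol is kept as a symbol by itself. Wherever $P$ would diverge or lack a transition, the new gambler bets uniformly from then on.
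\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-half}]
Let $P$ be in the form of Lemma \ref{lem-form}, with finite loss on every prefix of $S$. Divide its steps on $S$ into blocks of length $L \geq 2$.

Call step $t$ a \emph{push} if $\hgt(t)=\hgt(t-1)+1$. It is \emph{undone} at the first time $t'>t$ with $\hgt(t')<\hgt(t)$. Until then, the cell at level $\hgt(t-1)$ keeps the symbol written at step $t$; call it the cell of the push. The cells present at the start of block $j$ that $P$ can inspect during that block are the top cell and the cells of the earlier pushes that are undone in block $j$.

For $i<j$, let $I_{ij}$ be the smallest interval of steps containing all pushes of block $i$ that are undone in block $j$. Outstanding pushes are undone in last-in, first-out order. This has three consequences.
\begin{enumerate}
\item For fixed $i$, the intervals $I_{ij}$ are disjoint.
\item The head at the start of a nonempty $I_{ij}$ survives the input read during $I_{ij}$. At the end of that run, the cells below the top are exactly the cells of the pushes of block $i$ undone in block $j$.
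\item Among the first $N$ blocks, at most $2N$ of the $I_{ij}$ are nonempty. Indeed, if $I_{ij}$ is nonempty and $i$ is not the least such index for $j$, then every push of block $i$ has been undone by the end of block $j$. So $j$ is the greatest such index for $i$.
\end{enumerate}

Describe the input of block $j$ as follows. For each nonempty $I_{ij}$, in order of increasing $i$, give its length, its initial head, and its input. Code the input according to the bets made in the run from that head, giving weight $0$ to strings the head does not survive. Use a flag bit before each item and at the end of the list. Then give the head at the start of block $j$. By item 2, this determines all the cells needed for block $j$. Finally, code the input of block $j$ according to the bets made from the state and stack so obtained.

These descriptions form a prefix-free set, and decoding them requires no knowledge of $j$ or $S$. By items 1 and 3, the descriptions of the first $N$ blocks have total length at most $2\loss_P(S_{NL})+O(N\log L)$, with a constant depending only on $P$. Some finite-state gambler therefore has at most this loss on $S_{NL}$, for every $N$. Taking $N=\lfloor n/L\rfloor$ gives
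$$
\dfs(S) \leq 2\liminf_{n \toinf}\frac{\loss_P(S_n)}{n\log a}+O\left(\frac{\log L}{L}\right).
$$
Let $L \toinf$ and take the infimum over $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-pal}]
The lower bound is Theorem \ref{thm-half}. For odd $m=2r+1$, let $\eta_m=\liminf_k H_m(S_{n_k})$. We show that $\dpd(S) \leq \frac12\eta_m$. This suffices, because $\eta_m \leq \limsup_n H_m(S_n)$, and $\eta_m=\liminf_n H_m(S_n)$ when $n_{k+1}/n_k \to 1$. Extend $S$ to nonpositive positions by a fixed character.

\medskip\noindent\emph{Weights.}
Pass to a subsequence of the $k$ along which $H_m(S_{n_k}) \to \eta_m$ and the frequencies of length-$m$ strings converge to a distribution $\xi$. All but $O(mk)=o(n_k)$ of the length-$m$ substrings of $S_{n_k}$ lie within one $p_j$, so $\xi(v)=\xi(v^\dagger)$. Given $\epsilon>0$, choose a positive rational distribution $\xi'$ with $\xi'(v)=\xi'(v^\dagger)$ and
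$$
\frac1m\sum_v \xi(v)\log\frac{1}{\xi'(v)} \leq \eta_m\log a+\epsilon.
$$
Give position $t$ the weight $\omega_t=\frac1m\log\bigl(1/\xi'(S[t-r..t+r])\bigr)$. Along the subsequence,
\begin{equation}
\label{eq-weights}
\sum_{t \leq n_k}\omega_t \leq n_k(\eta_m\log a+\epsilon+o(1)).
\end{equation}
Constants below may depend on $a$, $m$, and $\xi'$.

The characters in an interval $I$ of known length can be coded in $\sum_{t \in I}\omega_t+O(1)$ bits. To see this, cut $I$ into blocks of length $m$ in one of the $m$ phases. Code the full blocks by the product distribution of $\xi'$, and write out the remaining characters. Each length-$m$ subinterval of $I$ is used in exactly one phase, so the best phase achieves the bound.

\medskip\noindent\emph{Cancellation.}
Let $L \geq m$ be a large square, and let $e_t=S[t-L..t+L]$. Call $t$ \emph{periodic} if $e_t$ has a period at most $\sqrt L$. Process the positions $t=1,2,\ldots$ with a stack, as follows.
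\begin{itemize}
\item If $t$ is periodic or $e_t=e_t^\dagger$, do nothing.
\item Otherwise, if the top of the stack is $e_t^\dagger$, pop it.
\item Otherwise, push $e_t$.
\end{itemize}
This computes the reduced form of $e_1 \ldots e_t$ in a free group, where the windows of the first kind are the identity and $e^\dagger=e^{-1}$. The windows contained in $p_j$ form a list $g_1,\ldots,g_s$ with $g_{s+1-i}=g_i^\dagger$, so their product is the identity. Hence at most $2Lk$ windows are on the stack after position $n_k$. A pop has the same weight as the push it cancels. Therefore
\begin{equation}
\label{eq-pushes}
\sum_{t \leq n_k,\ t \text{ a push}}\omega_t \leq \frac12\sum_{t \leq n_k}\omega_t+O(Lk).
\end{equation}

\medskip\noindent\emph{The pattern of pushes and pops.}
A \emph{turn} is either a nonperiodic position $t$ with $e_t=e_t^\dagger$, or a half-integer $t+\frac12$ such that $t$ is a push and $t+1$ is a pop. A turn is the center of a $\theta$-palindrome of length $2L+1$ or $2L+2$ that contains a nonperiodic window. Suppose two turns $c<c'$ satisfy $c'-c \leq \frac12\sqrt L$. Composing the two reflections shows that the union of the two palindromes has period $2(c'-c) \leq \sqrt L$, a contradiction. So a \emph{segment} of $L$ consecutive positions contains $O(\sqrt L)$ turns.

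If two positions of a segment are periodic, their windows overlap in more than $L \geq 2\sqrt L$ characters. The theorem of Fine and Wilf \cite{fw} says that a string with periods $i$ and $j$ and length at least $i+j$ has period $\gcd(i,j)$. Applied to the overlap, it shows that the union of the two windows has a period at most $\sqrt L$. Thus the periodic positions of a segment form an interval, whose characters have a period at most $\sqrt L$.

Remove this interval and the integer turns, and cut the segment at the half-integer turns. Each remaining piece consists of pops followed by pushes. The pattern of operations in a segment can therefore be given in $O(\sqrt L\log L)$ bits, and so can the characters at the positions where nothing is done.

Code each interval of pushes as above. A pop at $t$ needs no bits, because $S[t]$ is the image under $\theta$ of the central character of the popped window. A decoder that knows the central characters on the stack before the segment thus recovers the segment from left to right, and can update those central characters as it goes.

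\medskip\noindent\emph{The gambler.}
The gambler $P$ bets uniformly on $S_L$ and then works in rounds. At the start of a round it has read $S_{n+L}$, where $n$ is a multiple of $L^2$. Its stack holds the reduced form of $e_1 \ldots e_n$, and its state holds the last $2L$ characters. It moves the top $L^2$ windows, or all of them if there are fewer, into its state.

Given these windows, the descriptions of $L$ segments determine $S(n,n+L^2]$. Writing out $L$ more characters gives a prefix-free description of the next $L^2$ unread characters. The gambler bets on them according to this code. It then knows $e_{n+1},\ldots,e_{n+L^2}$ and updates the stack. Its loss in the round is at most the total weight of the pushes in $(n,n+L^2]$, plus $O(L^{3/2}\log L)$. By \eqref{eq-weights}, \eqref{eq-pushes}, and $k=o(n_k)$,
$$
\liminf_{n \toinf}\frac{\loss_P(S_n)}{n} \leq \frac12(\eta_m\log a+\epsilon)+O\left(\frac{\log L}{\sqrt L}\right).
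$$
Let $L \toinf$ and then $\epsilon \to 0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-C}]
Suppose first that the bar reverses characters of $A$. Then $C$ is normal over $A$ \cite[Lemma 4.7]{dn}, and $C'$ has the same limiting frequencies over $A \cup \{1^l\}$. Theorem \ref{thm-pal} gives gamblers over these alphabets whose lower limit of loss per character is arbitrarily close to $\frac12\log|A|=\frac12 dl$. A binary gambler simulates such a gambler with the same loss by betting the conditional probabilities of the $l$ bits of each character. This proves the upper bounds. Both sequences have binary finite-state dimension $d$ by Lemma \ref{lem-known}, so Theorem \ref{thm-half} gives the lower bounds.

Suppose instead that the bar reverses bits. Then $C$ and $C'$ are concatenations of binary palindromes. The sequence $\alpha_1\alpha_2^2\alpha_3^3\ldots$ is normal over $A$ \cite[section 4.3]{dn}, so the frequencies of its binary substrings of length $m$ converge to a distribution $\xi_m$. By Lemma \ref{lem-known}, $\xi_m$ has entropy $(d+o(1))m$. The frequencies in a long prefix of $C$ or $C'$ are within $o(1)$ of a mixture of $\xi_m$ and its reverse. Such a mixture has entropy within one bit of that of $\xi_m$. So $H=\widehat H=d$ for both sequences, and Theorem \ref{thm-pal} applies directly.
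\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-spread}]
For $0 \leq m \leq n$, let $Z(m,n)$ be the set of strings $x$, indexed by $[1-n-D,n]$, such that
$$
x[i]=\varphi(x[1-i-D..1-i]) \qquad\text{for } m<i \leq n.
$$
The $i$'th equation can be solved uniquely for $x[i]$, and also for $x[1-i-D]$. So $Z(m,n)$ is freely parametrized by $x[1-n-D..m]$, and also by $x[1-m-D..n]$. It has $a^{m+n+D}$ elements. It suffices to show that the restriction of $x^{(2k)}$ to $[1-n-D,n]$ is uniform on $Z(kD,n)$ whenever $n \geq kD$. This holds for $k=0$. The inductive step follows once we show that $\Psi^2$ is a bijection from $Z(m,n+D)$ to $Z(m+D,n)$ for $n \geq m+D$.

Let $x \in Z(m,n+D)$, so that $x=\Psi x$ on $(m,n+D]$. The string $\Psi x$ is indexed by $[1-n-D,n+D]$, and $\Psi^2x$ by $[1-n-D,n]$. Since $(\Psi^2x)[i]$ is a function of $x[i-D..i+D]$, we have $\Psi^2x=\Psi^3x$ on $(m+D,n]$. Hence $\Psi^2x \in Z(m+D,n)$.

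By bipermutivity, a string is determined by its image under $\Psi$ together with its characters at any $D$ consecutive positions. The equation $x=\Psi x$ on $(m,n+D]$ gives $\Psi x=\Psi^2x$ on $[1-n-D,-m-D]$, which has $n-m \geq D$ positions. Thus $\Psi^2x$ determines $\Psi x$. In turn $\Psi x$ determines $x$, since they agree on $(m,n+D]$. So the map is injective, and both sets have $a^{m+n+2D}$ elements.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-loops}]
Let $R_n$ be the sum of $\mu(u)$ over the loops of length $n$, with $R_n=0$ for $n<0$. By unique factorization, $R_n$ is the probability that $n=|u_1 \ldots u_i|$ for some $i \geq 0$. The elementary renewal theorem gives $\frac1N\sum_{n<N}R_n \to 1/M$.

(a) Fix a nonempty string $z$. Let $v$ range over the products of prime loops that begin with $z$, but become shorter than $z$ when their last factor is removed. The probability that $u_1u_2\ldots$ begins with $z$ is $\sum_v\mu(v)$. Counting the loops of length $n$ that begin with $z$ gives $\sum_v\mu(v)R_{n-|v|} \leq \mu(z)$. Averaging over $n$ and using Fatou's lemma gives $\sum_v\mu(v) \leq M\mu(z)$. The same argument with suffixes applies to $\ldots u_2u_1$.

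(b) Counting the strings of length $n$ that $h$ survives gives $\sum_c\mu(c)R_{n-|c|} \leq 1$. Average over $n$ in the same way.

Now let $V$ be the set of infinite sequences that $h$ survives. By (a), $\mu(V) \geq 1/M$. The sets $uV$, for $u \in \Lambda$, are subsets of $V$. They are disjoint, because $|u|$ is the first positive $h$-cut of each member of $uV$. Their total measure is $\mu(V)$. By iteration, a uniform sequence conditioned to lie in $V$ has the distribution of $u_1u_2\ldots$

(c) Let $Q'$ be the set of states in which a run from $h$ can empty its stack. If $Q'$ is empty, any nonempty loop $b$ and $\delta=\frac12$ will do. Otherwise, for each $q' \in Q'$ choose a string $z_{q'}$ that pops $h$ and ends in $q'$. Almost every member of $V$ has arbitrarily long prefixes that are loops. By L\'evy's law, some nonempty loop $b$ satisfies $\mu(V \mid b)>1-\mu(z_{q'})$ for all $q' \in Q'$. Hence
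$$
\delta=\min_{q' \in Q'}\mu(V \mid bz_{q'})>0.
$$
This means the following.
\begin{quote}
$(*)$ From any state of $Q'$ with stack $\pi(b)$, a uniform input never empties the stack, with probability at least $\delta$. In particular, $\pi(b)$ is nonempty, and $\lambda$-transitions alone do not remove it from such a state.
\end{quote}
The cell just above a barrier was the top cell at a time when the head was $h$. So when the barrier is first exposed, the state belongs to $Q'$. Applying $(*)$ to each of the $r$ barriers in turn proves (c).

(d) Choose $v$ with $h \xrightarrow{v} h'$. If $h'$ survives $y$, then $vy \in V$. For almost every such $y$, the sequence $vy$ is an infinite product of prime loops in which the factorization of $b$ occurs infinitely often. Use $r$ disjoint occurrences that lie after $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-frame}]
For each $h' \in \cH$, fix a string $v$ with $h \xrightarrow{v} h'$. Suppose that $z$ pops $h'$ and ends in state $q'$. Consider the run from $h$ on $bvz$, at the moment when it removes the cell that was on top after $bv$. Its state and stack depend only on $(h',q')$. The stack has a barrier at the bottom, which has not been exposed before this moment. A uniform continuation therefore survives with positive probability, by $(*)$, or trivially if $Q'$ is empty. By Lemma \ref{lem-loops}(d), there is a string $v'$, depending only on $(h',q')$, such that $bvzv'$ is a loop.

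None of the times $|bv|,\ldots,|bvz|-1$ is a cut of this loop. So $z$ lies within a single prime factor $pzp'$, where $p$ is a suffix of $bv$ and $p'$ is a prefix of $v'$. The height decreases across $z$, so $|\pi(pzp')| \leq |p|+|p'|$. Only finitely many frames arise. The strings with a given frame contribute at most
$$
a^{|p|+|p'|}\sum_{u \in \Lambda}|u|\,\mu(u)=a^{|p|+|p'|}M
$$
to $\sum_z|z|\,\mu(z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-arcs}]
(a) By Lemma \ref{lem-frame}, choose $N_\epsilon \geq 1$ with $\sum_{z \in \cZ,\,|z|>N_\epsilon}|z|\,\mu(z)<\epsilon$. This sum is the expected total length of the arcs that have left end $t$ and length exceeding $N_\epsilon$. Apply the ergodic theorem to the shift.

(b) Let $t>0$ be a low, and let $\ell \geq 1$ be the least height on $[0,t)$. Let $s'$ be the last time in $[s,0]$ with height at most $\ell$. It exists because $\hgt(s)=1$. Since $\hgt(0) \geq \ell$ and the height rises by at most one per step, $\hgt(s')=\ell$. The height is at least $\ell$ on $[s',t)$ and less than $\ell$ at $t$. So $(s',t)$ is an arc.

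(c) Let $m=kD>0$, and suppose that $x^{(2k)}$ is nested. Only finitely many arcs have a given left end, so some arc $(s,t)$ has $s<-m$ and $t>0$. Consider a run that witnesses this arc. Let $r$ be the first time in $[-m,0]$ at which the height attains its minimum over $[-m,0]$.

If $r \leq -m/2$, then the head at time $r$ is popped after time $0$. This gives an arc of length more than $m/2$ that crosses $0$ and reads only positions greater than $-m$.

If $r>-m/2$, let $r'$ be the last time in $[s,r)$ with height at most $\hgt(r)$. Then $r'<-m$ and $\hgt(r'+1)=\hgt(r)+1$. So $(r'+1,r)$ is an arc of length more than $m/2$ that crosses $-m$ and reads only nonpositive positions.

In each case the arc lies in a part of $x^{(2k)}$ that is uniform by Lemma \ref{lem-spread}. A string $z$ can be placed across a given point in $|z|$ ways. Hence
$$
\Pr[x^{(2k)} \text{ is nested}] \leq 2\sum_{z \in \cZ,\ |z|>kD/2}|z|\,\mu(z),
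$$
which tends to $0$ because $D \geq 1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-tight}]
Since unwinding is possible, $Q'$ is nonempty and $(*)$ holds. Let $b$ have $g$ prime factors. Group $u_1,u_2,\ldots$ into consecutive $g$-tuples, and regard each group with $u_{gi+g} \ldots u_{gi+1}=b$ as contributing a barrier. Divide the initial stack below $\sigma_c$, from the top down, into \emph{layers}, each ending with the next barrier. The sizes $G_1,G_2,\ldots$ of the layers are independent and identically distributed. Their mean is finite by Wald's identity, since $|\pi(u)| \leq |u|$ and $M<\infty$.

By $(*)$, a step that first exposes a barrier ends inside it. So, on any input, each step is finite and all heads lie in $\cH$. Moreover, by time $n$ the run has not gone below layer $n+1$.

Choose $r$ with $(1-\delta)^r \leq \epsilon/2$, and let $N'=N_{\epsilon/2}$ be as in Lemma \ref{lem-arcs}(a). For an integer $j$, call the cells of layer $i$ \emph{bad} if $G_i+\cdots+G_{i+r}>j$. Call the cells of $\sigma_c$ bad as well. By the ergodic theorem, the number of bad cells down to layer $n+1$ is almost surely $(\zeta_j+o(1))n$, where
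$$
\zeta_j=\Ex\bigl[G_1\,\mathbf{1}\{G_1+\cdots+G_{r+1}>j\}\bigr].
$$
Since $\zeta_j \to 0$, we can fix $j$ with $N'\zeta_j \leq \epsilon/2$.

If $U$ unwinds, the run on $Y$ has infinitely many lows $0=t_0<t_1<\cdots$. Call a time $t \in [t_i,t_{i+1})$ \emph{good} if $t_{i+1}-t_i \leq N'$ and the top cell at time $t_i$ is not bad. Since $Y$ is bounded, Lemma \ref{lem-arcs}(a) shows that the first condition fails on a set of upper density at most $\epsilon/2$. Distinct lows have distinct top cells, so the remaining times that are not good have upper density at most $N'\zeta_j \leq \epsilon/2$.

At a good time $t$, the top $J=N'+j$ cells include $r$ barriers that have not yet been exposed. By $(*)$, a fresh uniform input pops all of these $J$ cells with probability at most $\epsilon/2$. If it does not, there are fewer than $J$ further lows. If one of them comes after more than $N$ steps, then one of the first $J$ gaps between lows is an arc of length exceeding $N/J$. The lows are stopping times, so
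$$
f_N(\chi_t) \leq \frac\epsilon2+J\sum_{z \in \cZ,\ |z|>N/J}\mu(z).
$$
For large $N$, chosen independently of $U$ and $t$, this is at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-symmetry}]
Let $y=\Psi x$. Let $F$ be the event that $x$ is nested and $y$ is not, and suppose that $\Pr[F]>0$. Define the \emph{type} of a string $z \in \cZ$ with $|z| \geq D$ to consist of its frame, its first $D$ characters, and its last $D$ characters. There are finitely many types.

\medskip\noindent\emph{Step 1: many strings whose mirrors build barriers.}
We show that there are a type $\tau$ and a constant $\kappa>0$ with the following property. For all $N,r \geq 1$, there are $t>N$ and a finite set $\cK \subseteq \cZ$ of strings of type $\tau$ such that:
\begin{enumerate}
\item[(K1)] The strings $\psi(z)$, for $z \in \cK$, have length at least $t$ and have distinct prefixes of length $t$. Also $|\cK| \geq \kappa a^t$.
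\item[(K2)] Let $z \in \cK$, $0 \leq n \leq N$, and $h' \in \cH$. If $h'$ survives $\psi(z)(n,t]$, then the run from $h'$ on $\psi(z)(n,|\psi(z)|]$ is $r$-protected.
\end{enumerate}

Let $B(x)$ be the set of right ends of the arcs of $x$ that cross $0$. For each $t$, the sequence $x(-\infty,t]$ is bounded and $\sum_{z \in \cZ}\mu(z)<\infty$, so almost surely only finitely many arcs end at $t$. Hence $B(x)$ is almost surely unbounded on $F$.

Given a large $n$, take an arc that crosses $0$ and ends after $n$, and consider the lows of its run, counted from time $0$. The gaps between these lows are arcs that cover $[0,n)$. By Lemma \ref{lem-arcs}(a), at least $n/(2N_{1/2})$ of the lows lie in $[0,n)$. By Lemma \ref{lem-arcs}(b), the positive ones belong to $B(x)$. So $B(x)$ has lower density at least $1/(2N_{1/2})$ almost surely on $F$.

By Fatou's lemma and the pigeonhole principle, there are a type $\tau$ and $\kappa'>0$ such that the event
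$$
F_t=F \cap \{x(s,t] \in \cZ \text{ and has type } \tau, \text{ for some } s \leq 0\}
$$
has probability at least $\kappa'$ for infinitely many $t$. Let $y(-\infty,0]$ be $A'$-bounded, and put $\kappa=\kappa'/(2A')$.

Now fix $N$ and $r$. We claim that, almost surely on $F$, the following holds for all large $t$: for every arc $(s,t)$ of $x$ that crosses $0$, the string $z=x(s,t]$ has $|\psi(z)| \geq t$ and satisfies the condition in (K2).

Since $y$ is not nested, there is an $m$ such that every arc of $y$ crossing $0$ has both ends in $[-m,m]$. Let $t>N+m$ and $0 \leq n \leq N$, and suppose that $h' \in \cH$ survives $y(n-t,0]$. This run starts before time $-m$, so it survives all of $y(n-t,\infty)$. By Lemma \ref{lem-arcs}(b), its last low, counted from time $0$, is some $t_0 \in [0,m]$. Its head $h''$ at that time survives $y(t_0,\infty)$.

There are finitely many such pairs $(t_0,h'')$, and each $y(t_0,\infty)$ is bounded. By Lemma \ref{lem-loops}(d), there is almost surely an $m' \geq m$, independent of $t$, $n$, and $h'$, such that the run from $h'$ on $y(n-t,n']$ is $r$-protected for every $n' \geq m'$. Only finitely many arcs of $x$ have left ends in $[-m'-D,0]$. So for large $t$, every arc $(s,t)$ crossing $0$ has $-s-D \geq m'$. By \eqref{eq-mirror}, $\psi(z)=y(-t,-s-D]$ and $\psi(z)(n,t]=y(n-t,0]$. The claim follows.

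We can therefore choose $t>N$ such that, with probability at least $\kappa'/2$, the event $F_t$ occurs and the conclusion of the claim holds at $t$. Each value of $y(-t,0]$ has probability at most $A'a^{-t}$, so at least $\kappa a^t$ values occur on this event. For each of them, put one corresponding string $z$ into $\cK$. This gives (K1) and (K2).

\medskip\noindent\emph{Step 2: changing one loop.}
Fix a string $z_0$ of type $\tau$, let $(p,p',\sigma)$ be its frame, and let $\rho=\mu(pz_0p')$. Take $N$ from Lemma \ref{lem-tight} with $\epsilon=\min\{\kappa/2,\ \rho/(2M)\}$. Let $T_i=|p'u_{i-1} \ldots u_1c|$, and let $E_i$ be the event
$$
U \text{ unwinds}, \qquad u_i=pz_0p', \qquad f_N(\chi_{T_i}) \leq \kappa/2.
$$
The times $T_i$ are distinct. Almost surely $T_i/i \to M$, and the indices $i$ with $u_i=pz_0p'$ have density $\rho$. So for almost every $U$ that unwinds, the indices $i$ for which $E_i$ occurs have lower density at least $\rho-\epsilon M \geq \rho/2$. By Fatou's lemma,
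$$
\Pr[E_i] \geq \beta \quad\text{for infinitely many } i, \qquad\text{where } \beta=\tfrac13\,\rho\Pr[U \text{ unwinds}]>0.
$$
Let $A=Ma^{|p|+D}$, and choose $r$ with $A(N+1)|\cH|(1-\delta)^r \leq \beta/4$. Take $t$ and $\cK$ from Step 1 for this $N$ and $r$.

Let $z$ be uniform in $\cK$ and independent of $U$. Let $U^{i,z}$ be $U$ with its $i$'th entry replaced by $pzp'$. On $E_i$ we have
$$
Y=Y_{T_i}\ \psi(z_0)\ Y', \qquad\text{where}\quad Y'=\psi\bigl(\ldots u_{i+2}\,u_{i+1}\,p\,z_0[1..D]\bigr).
$$
Here $Y_{T_i}$ depends on $z_0$ only through its last $D$ characters. Since $z$ and $z_0$ have the same type, the replacement changes neither the initial stack, nor $Y_{T_i}$, nor $Y'$. So on $E_i$, the run for $U^{i,z}$ also reaches $\chi_{T_i}$ at time $T_i$, and then reads $\psi(z)Y'$.

On $E_i$, at most $\frac{\kappa}{2}a^t$ strings of length $t$ give the run from $\chi_{T_i}$ a low in $(N,t]$, with time counted from $T_i$. By (K1), the run on $\psi(z)$ has no such low with conditional probability at least $\frac12$. In that case let $n \leq N$ be its last low in $[0,t]$, and let $h'$ be the head at that time. Then $h'$ survives $\psi(z)(n,t]$. For $U^{i,z}$ to unwind, $Y'$ must empty the stack of the corresponding $r$-protected run in (K2).

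The sequence $Y'$ is $A$-bounded and independent of $z$. For each $z$ there are at most $(N+1)|\cH|$ such runs. By Lemma \ref{lem-loops}(c), the probability that $Y'$ empties the stack of any of them is at most $\beta/4$. Therefore, for infinitely many $i$,
\begin{equation}
\label{eq-influence}
\Pr[U \text{ unwinds and } U^{i,z} \text{ does not}] \geq \frac\beta2-\frac\beta4=\frac\beta4.
\end{equation}

\medskip\noindent\emph{Step 3: distant loops have vanishing influence.}
Let $\zeta>0$. The event that $U$ unwinds differs, by a set of probability at most $\zeta$, from an event that depends only on $u_1,\ldots,u_j$ for some $j$. For $i>j$, the latter event contains both or neither of $U$ and $U^{i,z}$. For fixed $z$, the distribution of $U^{i,z}$ is that of $U$ conditioned on $u_i=pzp'$. So for $i>j$ the left side of \eqref{eq-influence} is at most
$$
\zeta+\frac{\zeta}{\min_{z \in \cK}\mu(pzp')}.
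$$
The set $\cK$ is finite and does not depend on $\zeta$. Taking $\zeta$ small contradicts \eqref{eq-influence}. Hence $\Pr[F]=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-never}]
Suppose that $U$ unwinds with positive probability. Place $\ldots u_2u_1c$ at the nonpositive positions and $Y$ at the positive ones. When $U$ unwinds, this sequence is nested, because the start of each $u_m$ is the left end of an arc crossing $0$. By Lemma \ref{lem-loops}(a), its distribution is at most a constant times that of $x^{(0)}$. So $x^{(0)}$ is nested with positive probability. By Lemma \ref{lem-symmetry}, the probability that $x^{(j)}$ is nested is nondecreasing in $j$. This contradicts Lemma \ref{lem-arcs}(c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-finite}]
Suppose first that $h$ is not recurrent. Let $g(\zeta)=\sum_{u \in \Lambda}\mu(u)e^{-\zeta|u|}$. Either $g(0)<1$, or $g(0)=1$ and $M=\infty$. In both cases $(1-g(\zeta))/\zeta \toinf$ as $\zeta \downarrow 0$. So $g(\zeta) \leq e^{-2\zeta/\epsilon}$ for some $\zeta>0$. Summing over the position where the $m$ loops end, the probability that $w$ has any suffix of the stated form is at most
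$$
(n+1)\,e^{\zeta n}g(\zeta)^m \leq (n+1)\,e^{-\zeta n}.
$$

Now suppose that $h$ is recurrent and that $m \geq D$. For a stub $c$, take $U$ and $Y$ as in section \ref{sec-unwind}. Let
$$
V_m=\{y \in \Sigma^\infty : h \text{ survives } u_m \ldots u_1\,c\,y\}, \qquad t_m=|u_m \ldots u_1c|-D.
$$
Extend $w$ to a uniform left-infinite sequence. The mirror of this sequence begins with $\psi(w)$. Conditioned on the sequence ending with $u_m \ldots u_1c$, its mirror is $Y_{t_m}$ followed by a uniform sequence. A union bound over the suffixes therefore shows that the probability in the lemma is at most
\begin{equation}
\label{eq-union}
\sum_{c}\mu(c)\ \Ex\bigl[1-\mu(V_m \mid Y_{t_m})\bigr].
\end{equation}

Fix $c$. The sets $V_m$ increase with $m$, and by Lemma \ref{lem-never}, almost surely $Y \in V_{m_0}$ for some $m_0$. The sets $V_m$ all belong to one countable family, and $Y$ is bounded. So L\'evy's law holds at $Y$ for all of them at once, almost surely. Thus $\mu(V_m \mid Y_{t_m}) \to 1$ almost surely, and the expectation in \eqref{eq-union} tends to $0$. By Lemma \ref{lem-loops}(b) and dominated convergence, so does the sum.
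\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
There are countably many gamblers, so it suffices to treat one gambler $P$ in the form of Lemma \ref{lem-form}. Let it have $J$ heads. Define its \emph{gain} on a part of the input of length $j$ to be $j\log a$ minus its loss on that part.

From any fixed state and stack, $2^{\text{gain}}$ has expectation at most 1 on a uniform string of a given length. Here a run that empties its stack too early contributes $0$. By Markov's inequality, the gain exceeds $\log K$ with probability at most $1/K$.

Condition on $w_1,\ldots,w_{n-1}$, where $n>D$, and write $w=w_n$. Count time from the start of the block $w\psi(w)$. The initial stack $\sigma$ is now fixed and has at most $n^2$ cells. The gain on $w$ is at most $\log n$, except with probability $1/n$.

Fix $\epsilon>0$ and let $m=\lceil\epsilon n\rceil$. Let $\ell_1$ be the least height on $[0,n]$, let $\ell_2$ be the least height on $[n,2n-D]$, and let $\ell=\max\{\ell_1,\ell_2\}$. For each level $j$ with $\ell<j \leq \hgt(n)$, the last time in $[0,n]$ with height at most $j$ is a cut of the run on $w$, and its height is exactly $j$.

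Suppose that $\hgt(n)-\ell>Jm$. Then $m+1$ of these cuts have the same head $h$. Let $s$ be the $(m+1)$'st $h$-cut from the end of the run on $w$. The heights of the cuts are nondecreasing, so $\hgt(s)>\ell_2$. Thus $w(s,n]$ consists of $m$ prime loops of $h$ and a stub, and $h$ does not survive $w(s,n]\,\psi(w)$. By Lemma \ref{lem-finite}, applied to each head,
$$
\Pr[\hgt(n)-\ell>Jm]=o(1),
$$
uniformly in $w_1,\ldots,w_{n-1}$.

Form a stack from $\sigma[1..\ell_1-1]$ followed by the cells at levels $\ell,\ldots,\hgt(n)$ at time $n$. From this stack and its state at time $n$, the gambler makes the same bets on $\psi(w)$ as in the true run. Indeed, if $\ell=\ell_1$ this is the true stack, and if $\ell=\ell_2$ the cells below level $\ell$ are never inspected. When $\hgt(n)-\ell \leq Jm$, this state and stack belong to a family that does not depend on $w$ and has at most
$$
K=|Q|\,n^2\,(|\Gamma|+1)^{Jm+1}
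$$
members. The string $\psi(w)$ is uniform. So, except with probability $1/n$, no member of the family gains more than $\log(nK)$ on it.

With probability $1-o(1)$, the gain on the block is therefore $O(\epsilon n+\log n)$, with a constant depending only on $P$. Let $g_n$ be the positive part of this gain. Always $0 \leq g_n \leq 2n\log a$. Since $\epsilon$ was arbitrary,
$$
\Ex[g_n \mid w_1,\ldots,w_{n-1}]=o(n),
$$
uniformly in the condition. By Azuma's inequality, for each $\epsilon>0$,
$$
\Pr[g_1+\cdots+g_n>\epsilon n^2] \leq e^{-\Omega(n)}.
$$
By the Borel-Cantelli lemma, $g_1+\cdots+g_n=o(n^2)$ almost surely. The first $n$ blocks have total length $(1+o(1))n^2$, and part of one more block contributes a gain of at most $O(n)$. Hence $\loss_P(W_j) \geq j\log a-o(j)$ almost surely, and $\dpd(W)=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-marked}]
By Theorem \ref{thm-main}, almost surely $\dfs^{(\Sigma)}(W)=\dpd^{(\Sigma)}(W)=1$. Lemma \ref{lem-known}(b) gives the two finite-state dimensions. A gambler over $\Sigma'$ becomes a gambler over $\Sigma$, with no greater loss on $W$, if its bets on $\#$ are moved to a fixed character of $\Sigma$. So $\dpd^{(\Sigma')}(W)=d$.

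For $W'$, fix a small rational $\epsilon>0$. While reading $w_k\#$, bet $\epsilon$ on $\#$ and $(1-\epsilon)/a$ on each other character, and push $w_k$. After the marker, pop $w_k$, keeping the last $D$ popped characters in the state. Together with the top of the stack, they determine the next character of $\psi(w_k)$, so the loss on $\psi(w_k)$ is zero. Start again on reaching the bottom symbol. The $k$'th block has length $2k+O(1)$ and causes a loss of $k\log\frac{a}{1-\epsilon}+\log\frac1\epsilon$. Letting $\epsilon \to 0$ gives $\dpd^{(\Sigma')}(W') \leq d/2$, and Theorem \ref{thm-half} gives equality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-binary}]
For width at least two this is Theorem \ref{thm-main}. A binary bipermutive rule of width one is the identity or complementation, so each $w_k\psi(w_k)$ is a $\varphi$-palindrome. The sequences $w_1w_2\ldots$ and $\psi(w_1)\psi(w_2)\ldots$ are each uniform, and hence almost surely normal. By Lemma \ref{lem-known}(d), $W$ is then normal, and Theorem \ref{thm-pal} gives $\dpd(W)=\frac12$.
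\end{proof}

\end{document}
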